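# A square-root threshold and optimal complexity bounds for finding zeros of strongly duplomonotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strongly duplomonotone equations $f(x)=0$ in $\mathbb R^m$ without Lipschitz assumptions. We give a derivative-free line search algorithm that needs none of the constants of $f$. Its iterates converge to a zero whenever $f$ is continuous and $f(x-\tau f(x))-f(x)=o(\sqrt\tau)$ at each point. This condition is sharp for $m\ge4$, where we construct a $1/2$-Hölder strongly duplomonotone function without zeros; no such function exists for $m\le3$. Under a Hölder condition of order $\nu\in(1/2,1]$ along the search directions, the algorithm converges linearly if $\nu=1$, and reaches a residual $\varepsilon$ in $O(\varepsilon^{-(2-2\nu)/(2\nu-1)})$ evaluations if $\nu<1$. We prove matching lower bounds for all randomized algorithms in high dimension, provided that the step bound in the definition of duplomonotonicity is small and the condition number is large enough.

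**Keywords:** Duplomonotone mapping, Hölder continuity, derivative-free algorithm, line search, global convergence, evaluation complexity.

## 1 Introduction

Duplomonotone mappings were introduced by Aragón Artacho and Fleming [3] in connection with biochemical reaction networks. They include all monotone mappings, as well as some that are not even quasimonotone. The main results of [3], Theorems 3.1, 3.2 and 3.4, show that three derivative-free methods drive $f(x_k)$ linearly to zero when $f$ is strongly duplomonotone for $\sigma>0$ with constant $\bar\tau$ and

$$\|f(x-\tau f(x))-f(x)\|\le \ell\tau\|f(x)\|\quad\text{for } x\in L(x_0),\ 0\le\tau\le\bar\tau, \tag{1}$$

where $L(x_0):=\{x:\|f(x)\|\le\|f(x_0)\|\}$. Each method requires either some of these constants or a compatibility condition between them and its parameters. If $f$ is continuous, the accumulation points of the iterates are zeros. The later work known to us applies Levenberg–Marquardt methods to smooth mappings [1, 2], and the Hölder condition studied there is an error bound. We are not aware of earlier results on how far (1) can be relaxed, or of lower complexity bounds for this class.

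In this paper we address both questions. For continuous functions, (1) can be replaced by the pointwise requirement that its left-hand side be $o(\sqrt\tau)$. The whole sequence of iterates then converges to a zero, and no constant needs to be known. In dimension $m\ge4$, the requirement cannot be weakened to $O(\sqrt\tau)$, because zeros may then fail to exist.

We also determine the number of evaluations needed under a Hölder version of (1) of any order $\nu\in(1/2,1]$, up to a factor depending only on $\nu$. The lower bound concerns high dimension, small $\sigma\bar\tau$ and a sufficiently large condition number. For $\nu=1$ it shows that the factor $\ell^2/\sigma^2$ arising from [3, Theorem 3.1] is unavoidable in this regime, even with randomization. For strongly monotone Lipschitz mappings, by contrast, the factor $\ell/\sigma$ is attainable [13].

Section 2 introduces the regularity conditions and studies the existence of zeros at the exponent $1/2$. Section 3 contains the algorithm and its analysis, and Section 4 the lower bound.

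All norms are Euclidean, or the induced norm for matrices. We write $u_+:=\max\{u,0\}$ and $[u]:=\min\{u_+,1\}$, and $\log$ is the natural logarithm.

## 2 Duplomonotonicity without Lipschitz continuity

Following [3], a function $f:\mathbb R^m\to\mathbb R^m$ is *strongly duplomonotone* for $\sigma>0$ with constant $\bar\tau>0$ if

$$g(x,\tau):=\langle f(x)-f(x-\tau f(x)),f(x)\rangle\ge\sigma\tau\|f(x)\|^2\quad\text{for } x\in\mathbb R^m,\ 0\le\tau\le\bar\tau. \tag{2}$$

We measure the regularity of $f$ by $\Delta(x,\tau):=\|f(x-\tau f(x))-f(x)\|$.

**Definition 2.1.** The function $f$ is *ray-regular* at $x$ if

$$\Delta(x,\tau)=o(\sqrt\tau)\quad\text{as }\tau\searrow0. \tag{3}$$

It is *$\nu$-Hölder along rays* on $L(x_0)$, with constant $\ell>0$, if

$$\Delta(x,\tau)\le\ell\,(\tau\|f(x)\|)^\nu\quad\text{for } x\in L(x_0),\ 0\le\tau\le\bar\tau. \tag{4}$$

For $\nu=1$, condition (4) is (1). For $\nu>1/2$, it implies (3) on $L(x_0)$. Differentiable functions, and locally Hölder functions of order greater than $1/2$, are ray-regular everywhere.

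**Example 2.2.** Let $1/2<\nu<1$ and
$$f(u,v,w):=\big(2u,\ 2u,\ w+\operatorname{sgn}(w-1)|w-1|^\nu\big).$$
The first two components form the nonmonotone, strongly duplomonotone function of [3, Example 2.3], and the third is strongly monotone. Hence $f$ satisfies (2) with $\sigma=1$ and is not monotone. As the sum of a linear function and a $\nu$-Hölder one, it satisfies (4) for some $\ell$. However, (1) fails at $x_0=(0,0,1)$, where $\Delta(x_0,\tau)=\tau+\tau^\nu$.

It is convenient to write $f=-\mu U$, with $\mu:=\|f\|$ and $\|U\|=1$. If $\mu(x)>0$, put $s:=\tau\mu(x)$ and $x':=x+sU(x)$, and use primes for values at $x'$. Since $\langle U,U'\rangle=1-\frac12\|U'-U\|^2$, inequality (2) is equivalent to

$$\mu'-\mu+\sigma s\le\tfrac12\mu'\|U'-U\|^2\quad\text{for }0\le s\le\bar\tau\mu. \tag{5}$$

Thus (2) can hold for two different reasons: the norm decreases, or the direction turns by an angle of order $\sqrt s$. The next two lemmas allow us to exploit the second.

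**Lemma 2.3.** *Let $V,V'$ have first coordinate $1$ and norm at most $B$, and let $U:=V/\|V\|$, $U':=V'/\|V'\|$. Then*
$$B^{-2}\|V'-V\|\le\|U'-U\|\le\|V'-V\|.$$

*Proof.* The second inequality holds because the projection onto the unit ball is nonexpansive. If $\vartheta$ is the angle between $V$ and $V'$, Lagrange's identity gives
$$\|V\|^2\|V'\|^2\sin^2\vartheta\ge\sum_{j>1}(V_1V'_j-V_jV'_1)^2=\|V'-V\|^2.$$
The first inequality follows from $\|U'-U\|\ge\sin\vartheta$. □

Curves whose increments are comparable to $\sqrt d$ over parameter intervals of length $d$ go back to Assouad [4] and Kahane [9]. We need a periodic one together with its truncations, so we include a construction, based on nested spirals as in Nash [11].

**Lemma 2.4.** *Let $b:=100$. There are absolute constants $0<c_1\le1\le C_1$ and curves $\gamma_K:\mathbb R\to\mathbb R^3$, for $K\in\{0,1,\dots,\infty\}$, with $\|\gamma_K\|\le2$, such that for all $t\in\mathbb R$*

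$$\|\gamma_K(t+d)-\gamma_K(t)\|\le C_1\min\{\sqrt d,\ b^Kd\}\quad\text{for } d>0, \tag{6}$$

$$\|\gamma_K(t+d)-\gamma_K(t)\|\ge c_1\sqrt d\quad\text{for }\pi b^{-2K-2}<d\le\pi. \tag{7}$$

*Proof.* Consider the orthogonal matrices
$$P(\vartheta):=\begin{bmatrix}0&0&1\\-\sin\vartheta&\cos\vartheta&0\\ \cos\vartheta&\sin\vartheta&0\end{bmatrix},\qquad F_k(t):=P(t)P(b^2t)\cdots P(b^{2k}t),$$
with $F_{-1}:=I$. Since $P$ is $1$-Lipschitz, $F_k$ is $2b^{2k}$-Lipschitz. Let $a_k$ and $n_k$ be the first and second columns of $F_k$, and observe that $n_{k+1}(t)\perp a_k(t)$. Define $\gamma_K:=\sum_{j=0}^Kb^{-j}n_j$. This curve has norm at most $2$, and it is $3b^K$-Lipschitz for finite $K$.

Given $0<d\le\pi$, take the integer $k\ge0$ for which $\vartheta:=b^{2k}d\in(\pi b^{-2},\pi]$. Every increment of $\gamma_K$ over an interval of length $d$ has norm at most
$$\sum_{j\le k}2b^jd+\sum_{j>k}2b^{-j}\le7b^{-k}\le700\sqrt d.$$
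For $d>\pi$ we use $\|\gamma_K\|\le2$. This proves (6).

In the range of (7) we have $k\le K$. Put $t_\pm:=t\pm d/2$ and $\delta_j:=b^{k-j}\langle n_j(t_+)-n_j(t_-),a_k(t)\rangle$. We estimate these terms as follows.

- The Lipschitz bounds give $\sum_{j<k}|\delta_j|\le2\vartheta/(b-1)$.
- Replacing $F_{k-1}(t_\pm)$ by $F_{k-1}(t)$ in $n_k(t_\pm)$ changes $\delta_k$ by at most $2\vartheta/b^2$, and turns it into $2\sin(\vartheta/2)$.
- As $n_{k+1}(t_\pm)\perp a_k(t_\pm)$ and $\|a_k(t_\pm)-a_k(t)\|\le\vartheta$, we have $|\delta_{k+1}|\le2\vartheta/b$.
- Finally, $\sum_{j\ge k+2}|\delta_j|\le2/(b(b-1))$.

Consequently,
$$b^k\|\gamma_K(t_+)-\gamma_K(t_-)\|\ge2\sin(\vartheta/2)-\vartheta/20-2.1\cdot10^{-4}.$$
The right-hand side is concave on $[\pi b^{-2},\pi]$ and exceeds $5\cdot10^{-5}$ at both endpoints. Since $b^{-k}\ge\sqrt{d/\pi}$, we obtain (7). □

From now on, $\gamma:=\gamma_\infty$.

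**Theorem 2.5.** *For every $m\ge4$ there is a strongly duplomonotone function $f:\mathbb R^m\to\mathbb R^m$ that is globally Hölder continuous of order $1/2$ and satisfies $\|f(x)\|=1$ for all $x$.*

*Proof.* Let $t$ be the first coordinate of $x$, and define $V(x):=(1,\gamma(t),0,\dots,0)$ and $f:=-V/\|V\|$. Hölder continuity follows from (6) and Lemma 2.3. A step of length $s\le\pi$ increases $t$ by $s/\|V\|\in[s/3,s]$. By (7) and Lemma 2.3, $\|U'-U\|^2\ge c_1^2s/243$. Hence (5) holds with $\sigma=c_1^2/486$ and $\bar\tau=\pi$. □

Four is the smallest dimension in which such an example exists. To see this we use a fact about plane curves in the spirit of Besicovitch and Schoenberg [5], which we prove in the form needed.

**Lemma 2.6.** *If $v:[0,1]\to\mathbb R^2$ is Hölder continuous of order $1/2$, then the infimum of $\sum_i\|v(t_i)-v(t_{i-1})\|^2$ over the partitions of $[0,1]$ is zero.*

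*Proof.* Let $E(t)$ be the corresponding infimum for $[0,t]$, with $E(0)=0$. For $t<t'$,
$$E(t')-E(t)\le\|v(t')-v(t)\|^2\le C(t'-t).$$
Thus $Ct-E(t)$ is nondecreasing, so $E$ is differentiable almost everywhere and $E(1)\le\int_0^1E'$. If $E(1)>0$, there is $t_0\in(0,1)$ with $c:=E'(t_0)>0$. By the Arzelà–Ascoli theorem, the curves $a\mapsto(v(t_0+\delta a)-v(t_0))/\sqrt\delta$ converge locally uniformly, along some sequence $\delta\searrow0$, to a curve $w:\mathbb R\to\mathbb R^2$. It satisfies

$$c|a'-a|\le\|w(a')-w(a)\|^2\le C|a'-a|. \tag{8}$$

By (8), any cover of $w([0,1])$ by sets of diameters $d_i$ has $\sum d_i^2\ge c$. So $w([0,1])$ has positive area, and contains a Lebesgue density point $w(a_0)$. A subsequence of the curves $w_\delta(a):=(w(a_0+\delta a)-w(a_0))/\sqrt\delta$ converges locally uniformly to some $\tilde w$ satisfying (8). For any $p\in\mathbb R^2$, the density property gives numbers $a_\delta$ with $w_\delta(a_\delta)\to p$, and these are bounded by (8). Hence $\tilde w$ is onto. It is therefore a homeomorphism between $\mathbb R$ and $\mathbb R^2$, which is impossible. □

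**Theorem 2.7.** *Let $f:\mathbb R^m\to\mathbb R^m$ be strongly duplomonotone. Then $f$ has a zero in each of the following cases:*

(i) *$m\le2$ and $f$ is continuous;*

(ii) *$m=3$ and $f$ is locally Hölder continuous of order $1/2$.*

*Proof.* As in Ekeland's principle [7], take a minimizer $\bar x$ of $\mu(x)+\frac\sigma2\|x\|$. Then $\mu(x)\ge\mu(\bar x)-\frac\sigma2\|x-\bar x\|$ for all $x$. Suppose that $\mu(\bar x)>0$. Choose $0<a\le\bar\tau\mu(\bar x)/2$ such that $\mu\ge\mu(\bar x)/2$ on the closed ball $B$ with center $\bar x$ and radius $2a$.

By a *chain* we mean points of $B$ with $y_0=\bar x$ and $y_i=y_{i-1}+s_iU(y_{i-1})$, where $0<s_i\le a$. Summing (5) along a chain and using the lower bound for $\mu$ at its last point, we get

$$\sum_i\|U(y_i)-U(y_{i-1})\|^2\ge\eta\sum_is_i,\qquad\text{where }\eta:=\sigma/\max_B\mu. \tag{9}$$

(i) If $m=1$, then $U$ is constant on $B$, contradicting (9). If $m=2$, write $U=(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ continuous on $B$. By (9), $\vartheta(\bar x+aU(\bar x))\ne\vartheta(\bar x)$. By symmetry, assume that the first value is the larger. There are then $a_0\in(0,a)$ and $\delta_0>0$ such that
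$$\vartheta(x+aU(x))-\vartheta(x)\ge\delta_0\quad\text{whenever }\|x-\bar x\|\le a_0.$$
Fix $0<\delta<\delta_0$. From each such $x$, the intermediate value theorem provides a step that increases $\vartheta$ by exactly $\delta$. (The one-variable form of this device is classical, see [8].) Take such steps from $\bar x$ until the distance to $\bar x$ exceeds $a_0$. This takes at most $\omega/\delta$ steps, where $\omega$ is the oscillation of $\vartheta$ on $B$. Then (9) gives $\omega\delta\ge\eta a_0$, which is false for small $\delta$.

(ii) Now $U$ is $1/2$-Hölder on $B$. Put $\bar U:=U(\bar x)$. For $0<s\le a$, the curves
$$v_s(t):=\big(U(\bar x+st\bar U)-\bar U\big)/\sqrt s,\qquad t\in[0,1],$$
are uniformly $1/2$-Hölder, and $\langle v_s,\bar U\rangle=-\frac12\sqrt s\|v_s\|^2$. Along some sequence $s\searrow0$ they converge uniformly to a $1/2$-Hölder curve $v$ in the plane $\bar U^\perp$.

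Given a partition $(t_i)$ of $[0,1]$, consider the chain with $s_i=s(t_i-t_{i-1})$. Since $U(y_i)=\bar U+O(\sqrt s)$, we have $y_i=\bar x+st_i\bar U+O(s^{3/2})$. Hence $U(y_i)=\bar U+\sqrt s\,v_s(t_i)+O(s^{3/4})$. Dividing (9) by $s$ and passing to the limit yields $\sum_i\|v(t_i)-v(t_{i-1})\|^2\ge\eta$. This contradicts Lemma 2.6. □

**Remark 2.8.** Theorem 2.7 asserts only the existence of a zero. We do not know whether continuity alone suffices when $m=3$.

## 3 A derivative-free algorithm for systems of duplomonotone equations

Let $f$ satisfy (2). Decreasing $\bar\tau$ if necessary, we assume in this section that $\sigma\bar\tau\le1$. Our starting point is the identity behind [3, Proposition 2.5],

$$\|f(x-\tau f(x))\|^2=\|f(x)\|^2-2g(x,\tau)+\Delta(x,\tau)^2. \tag{10}$$

It suggests accepting a step when $g\ge\Delta^2$, a test that does not involve $\sigma$. Since $\bar\tau$ is also unknown, we add a quadratic forcing term, as is usual in derivative-free line searches [10]. Trial steps are doubled and halved as in Nesterov's universal methods [12]. Occasional restarts of the search will let us work with the pointwise condition (3).

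---

**Algorithm 1:** Backtracking with restarts (with $\sigma$, $\bar\tau$, $\ell$ and $\nu$ unknown)

Choose any $x_0\in\mathbb R^m$ and any $\lambda_{\max}>0$, and set $k:=0$.

**while** $f(x_k)\ne0$ **do**

1. If $k\in\{0,1,2,4,8,\dots\}$, set $\lambda:=\lambda_{\max}$. Otherwise, set $\lambda:=\min\{2\lambda_{k-1},\lambda_{\max}\}$.
2. Halve $\lambda$ zero or more times, until
$$g(x_k,\lambda)\ge\max\big\{\Delta(x_k,\lambda)^2,\ (\lambda/\lambda_{\max})^2\|f(x_k)\|^2\big\}. \tag{11}$$
3. Set $\lambda_k:=\lambda$, $x_{k+1}:=x_k-\lambda_kf(x_k)$ and $k:=k+1$.

**end**

---

Each test of (11) costs one evaluation of $f$. If the algorithm stops at a zero, we regard the sequence $x_k$ as constant from then on. For the analysis, put $r_k:=\|f(x_k)\|$ and
$$\theta:=\min\{\sigma\lambda_{\max},\ \bar\tau/\lambda_{\max}\}^2,\qquad\hat\sigma:=\min\{\sigma,\ \bar\tau/\lambda_{\max}^2\}.$$
Observe that $\theta\le\sigma\bar\tau\le1$, and that $\theta=\sigma\bar\tau$ when $\lambda_{\max}=\sqrt{\bar\tau/\sigma}$.

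**Proposition 3.1.** *The following assertions hold.*

(i) *If $\lambda\le\theta/\sigma$ and $\Delta(x_k,\lambda)^2\le\sigma\lambda r_k^2$, then $\lambda$ satisfies (11).*

(ii) *Every accepted step satisfies $r_{k+1}^2\le(1-\min\{\sigma\lambda_k,\theta\})r_k^2$ and $r_{k+1}^2\le(1-\hat\sigma\lambda_k)r_k^2$.*

(iii) *If every line search terminates, then $x_k$ converges to some $x^\star$, and*
$$\|x_k-x^\star\|\le\sum_{j\ge k}\lambda_jr_j\le2r_k/\hat\sigma. \tag{12}$$

*Proof.* (i) As $\lambda\le\bar\tau$, we have $g(x_k,\lambda)\ge\sigma\lambda r_k^2$. As $\lambda\le\sigma\lambda_{\max}^2$, we have $\sigma\lambda\ge(\lambda/\lambda_{\max})^2$.

(ii) By (10) and (11), $r_{k+1}^2\le r_k^2-g(x_k,\lambda_k)$. If $\lambda_k\le\bar\tau$, use (2). Otherwise, use (11) and $(\lambda_k/\lambda_{\max})^2\ge\max\{\theta,\hat\sigma\lambda_k\}$.

(iii) By (ii), $r_{k+1}\le(1-\hat\sigma\lambda_k/2)r_k$. Thus $\|x_{k+1}-x_k\|=\lambda_kr_k\le2(r_k-r_{k+1})/\hat\sigma$, and it remains to sum. □

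**Theorem 3.2.** *Let $f:\mathbb R^m\to\mathbb R^m$ be continuous and strongly duplomonotone, and assume that it is ray-regular at every point of $L(x_0)$. Then, for every $\lambda_{\max}>0$, Algorithm 1 is well defined and its iterates converge to a zero $x^\star$ of $f$, with $\|x_k-x^\star\|\le2\|f(x_k)\|/\hat\sigma$.*

*Proof.* By Proposition 3.1(ii), the iterates remain in $L(x_0)$. By (3) and Proposition 3.1(i), each line search terminates. Hence $x_k\to x^\star\in L(x_0)$ and (12) holds.

Suppose that $f(x^\star)\ne0$. Then $r_k$ is bounded away from zero, so $\lambda_k\to0$ by (12). Ray-regularity at $x^\star$ provides a step $\lambda^\star=2^{-j}\lambda_{\max}\le\theta/\sigma$, with $j\ge0$, such that
$$\Delta(x^\star,\lambda^\star)^2<\sigma\lambda^\star\|f(x^\star)\|^2.$$
By continuity, this inequality also holds at $x_k$ for large $k$, and $\lambda^\star$ then satisfies (11). When such a $k$ is a power of two, the search starts from $\lambda_{\max}$, so $\lambda_k\ge\lambda^\star$. This contradicts $\lambda_k\to0$. □

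By Theorem 2.5, for $m\ge4$ one cannot replace $o(\sqrt\tau)$ by $O(\sqrt\tau)$ in this result, whichever algorithm is used.

We now quantify the convergence under (4). Define the *condition number at level $r>0$*, and an associated cost, by
$$\kappa(r):=\frac{\ell}{\sigma^\nu r^{1-\nu}},\qquad D(r):=\max\big\{\kappa(r)^{2/(2\nu-1)},\ 1/\theta\big\}.$$
Both are nonincreasing in $r$, and $D\ge1$.

**Theorem 3.3.** *Let $f$ be strongly duplomonotone for $\sigma>0$ with constant $\bar\tau\le1/\sigma$, and assume that (4) holds with $\nu\in(1/2,1]$. Then Algorithm 1 is well defined, and as long as $r_k>0$,*

$$r_{k+1}^2\le\Big(1-\frac1{2D(r_k)}\Big)r_k^2. \tag{13}$$

*Hence $f(x_k)\to0$, and the iterates converge to a point $x^\star$ satisfying (12), which is a zero if $f$ is continuous. For $\nu=1$, both $f(x_k)$ and $x_k$ converge linearly.*

*Moreover, let $\varepsilon>0$ and $\bar r\ge\max\{r_0,3\varepsilon\}$. A point with $\|f(x_k)\|<\varepsilon$ is found within*

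$$\begin{cases}C_\nu\Big(\dfrac{\ell^2}{\sigma^2}+\dfrac1\theta\Big)\log\dfrac{\bar r}\varepsilon,&\text{if }\nu=1,\\[3mm] C_\nu\Big(\kappa(\varepsilon)^{2/(2\nu-1)}+\dfrac1\theta\log\dfrac{\bar r}\varepsilon\Big),&\text{if }\nu<1,\end{cases} \tag{14}$$

*evaluations of $f$, where $C_\nu$ depends only on $\nu$.*

*Proof.* The inequality $\ell^2(\lambda r)^{2\nu}\le\sigma\lambda r^2$ is equivalent to $\sigma\lambda\le\kappa(r)^{-2/(2\nu-1)}$. By (4) and Proposition 3.1(i), every trial step with $\sigma\lambda\le1/D(r_k)$ is therefore accepted at iteration $k$. We claim that

$$\sigma\lambda_k\ge\frac1{2D(r_k)}. \tag{15}$$

This is clear if $2\lambda_k$ was rejected. If $\lambda_k=\lambda_{\max}$, it follows from $\sigma\lambda_{\max}\ge\sqrt\theta\ge\theta$. In the remaining case $\lambda_k=2\lambda_{k-1}$, and it follows by induction, since $D(r_k)\ge D(r_{k-1})$. Proposition 3.1 now gives (13) and the convergence statements.

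Put $\mathcal I:=\int_\varepsilon^{\bar r}D(r)\,dr/r$, and let $n$ be the first index with $r_n<\varepsilon$. We may assume $n\ge1$. For $k\le n-2$, inequality (13) gives
$$\int_{r_{k+1}}^{r_k}D(r)\frac{dr}r\ge D(r_k)\log\frac{r_k}{r_{k+1}}\ge\frac14.$$
Hence $n\le4\mathcal I+1$.

To count evaluations, write $\lambda_k=2^{-p_k}\lambda_{\max}$. We have $\sigma\lambda_{\max}\le\sigma\bar\tau/\sqrt\theta\le D(\varepsilon)$, so (15) yields $0\le p_k\le1+2\log_2D(\varepsilon)$ for $k<n$. A restart iteration uses $p_k+1$ evaluations, and any other iteration uses at most $p_k-p_{k-1}+2$. These bounds telescope between restarts, of which there are at most $2+\log_2n$. The total is thus at most
$$1+2n+(2+\log_2n)(1+2\log_2D(\varepsilon)).$$
Since $\mathcal I\ge D(3\varepsilon)\ge\max\{1,\ 3^{-(2-2\nu)/(2\nu-1)}D(\varepsilon)\}$, this is bounded by $\mathcal I$ times a constant depending only on $\nu$. Bounding the maximum in $D$ by a sum and integrating gives (14). □

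**Remark 3.4.** (i) With $\nu=1$ and $\lambda_{\max}=\sqrt{\bar\tau/\sigma}$, bound (14) has the same order as the one resulting from [3, Theorem 3.1]. Other choices of $\lambda_{\max}$ affect only the term $1/\theta$.

(ii) For $\nu<1$ and any fixed $\lambda_{\max}$, the leading term as $\varepsilon\searrow0$ is
$$\big(\ell^2/\sigma^{2\nu}\big)^{1/(2\nu-1)}\,\varepsilon^{-(2-2\nu)/(2\nu-1)}.$$
The exponent of $1/\varepsilon$ tends to infinity as $\nu\searrow1/2$, in agreement with Theorem 2.5.

## 4 Lower complexity bounds

We now allow arbitrary *randomized algorithms*. Such an algorithm knows $x_0$ and all the constants. It evaluates $f$ at successive points, each of which is any measurable function of a random seed and the values seen so far. Its output is counted as its last evaluation.

Hiding random directions from an algorithm is a standard technique, see for instance [6]. In our construction, one coordinate acts as a clock, which passes through many short windows. Each window contains a hidden direction, and a point that does not reflect this direction receives a larger residual. The turning term in (5) makes these penalties compatible with strong duplomonotonicity. We first describe a single window.

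**Lemma 4.1.** *Let $\varphi(\xi):=[\min\{\xi-1,6-\xi\}]$ and $\psi(\xi):=2[(\xi-3)/2]$. Given $\Lambda\ge1$ and a unit vector $u\in\mathbb R^2$, with unit normal $u^\perp$, define $p_u:\mathbb R\times\mathbb R^2\to[0,1]$ by*
$$p_u(\xi,w):=\max\Big\{[\Lambda\|w\|]-[\xi],\ \ [\Lambda|\langle w,u^\perp\rangle|],\ \ [\psi(\xi)-\langle w,u\rangle]\Big\}.$$
*The following assertions hold.*

(i) *If $\xi\le0$, then $p_u(\xi,w)=[\Lambda\|w\|]$. If $\xi\ge6$, then $p_u(\xi,w)=1$ unless $w$ belongs to*
$$S_u:=\{w:\langle w,u\rangle>1,\ \Lambda|\langle w,u^\perp\rangle|<1\}.$$

(ii) *For fixed $w$, the function $p_u(\cdot,w)$ is $1$-Lipschitz, and it is constant on $(-\infty,0]$ and on $[6,\infty)$.*

(iii) *For $\delta\ge0$, the difference $p_u(\xi+\delta,w+\delta\varphi(\xi)u)-p_u(\xi,w)$ lies in $[-\delta,\delta]$, and it is nonpositive if $\delta\le1$.*

*Proof.* Assertions (i) and (ii) follow directly from the definition. For (iii), we examine the three terms of the maximum.

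If $\xi\le1$, then $\varphi(\xi)=0$ and the first term decreases by an amount in $[0,\delta]$. If $\xi>1$, it is nonpositive at both points and can be omitted. The second term does not change. The argument of the third changes by $\psi(\xi+\delta)-\psi(\xi)-\delta\varphi(\xi)\in[-\delta,\delta]$. This is nonpositive for $\delta\le1$: either $\xi\in[2,5]$ and $\varphi(\xi)=1$, or $\psi$ is constant on $[\xi,\xi+\delta]$. □

**Theorem 4.2.** *There are absolute constants $c_0\in(0,1)$ and $C_0>0$ with the following property. Let $\nu\in(1/2,1]$, let $\sigma,\bar\tau,\ell,\varepsilon>0$ and $r\ge3\varepsilon$, and assume that $\sigma\bar\tau\le c_0$ and $\kappa(r)\ge C_0$. Set*

$$N:=\left\lfloor\frac1{12}\max\left\{\Big(\frac{\kappa(r)}{C_0}\Big)^{2/(2\nu-1)},\ \frac1{16\sigma\bar\tau}\right\}\log\frac r\varepsilon\right\rfloor,\qquad m:=4N+9. \tag{16}$$

*Then, for every $\delta\in(0,1)$ and every randomized algorithm, there is a continuous $f:\mathbb R^m\to\mathbb R^m$ such that:*

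(i) *$f$ satisfies (2) and (4) with $x_0=0$, and $\|f(0)\|=r$;*

(ii) *with probability at least $1-\delta$, one has $\|f(x)\|\ge\varepsilon$ at each of the first $N$ points evaluated.*

*Proof.* Rescaling the argument and the values of $f$ preserves $\sigma\bar\tau$, $r/\varepsilon$ and $\kappa(r)$. We may thus assume that $\varepsilon=1$ and $\sigma=1/16$.

*Step 1: The construction.* Let $A:=(6000/c_1)^2$ and $c_0:=1/(16A)$, so that $\bar\tau\le1/A\le10^{-3}$. The constant $C_0$ will be fixed in Step 4. Put
$$R:=\log r\ge1,\qquad h_*:=(C_0/\kappa(r))^{2/(2\nu-1)}\le1,\qquad n:=2N,\qquad h:=\frac R{6n}.$$
By (16), $N\ge1$ and $\min\{h_*,\bar\tau\}\le h\le2\min\{h_*,\bar\tau\}\le1$. Let $K\ge0$ be the least integer with $b^{-2K}\le h_*$, so that $b^K\le b\,h_*^{-1/2}$. Fix $\Lambda:=nN/\delta$ and unit vectors $u_1,\dots,u_n\in\mathbb R^2$.

Write $x=(z_0,t,y_1,\dots,y_n,z)\in\mathbb R\times\mathbb R\times(\mathbb R^2)^n\times\mathbb R^7$. The *windows* $J_j:=[6(j-1)h,6jh)$, $j=1,\dots,n$, partition $[0,R)$. With $\xi_j(t):=t/h-6(j-1)$, define
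$$\beta(t):=\big(h\,\varphi(\xi_j(t))\,u_j\big)_{j=1}^n,\qquad\Pi(x):=12h\sum_{j=1}^np_{u_j}\big(\xi_j(t),\,y_j/h^2\big).$$
At most one block of $\beta(t)$ is nonzero, so $\|\beta\|\le1$ and $\beta$ is $1$-Lipschitz. Next, let $M:=2(1+r)$ and
$$W:=e^t\,\frac{(e^{-\Pi}-e^{-R})_+}{1-e^{-R}},\qquad\rho:=\max\Big\{1,\frac M{1+W}\Big\},\qquad\mu:=\rho-1,\qquad\chi:=(1-W)_+.$$
Finally, set
$$V:=\Big(1,\ \frac1\rho,\ \frac{\beta(t)}\rho,\ \gamma_K(At),\ \chi,\ \chi\gamma(At)\Big),\qquad U:=\frac V{\|V\|},\qquad f:=-\mu U.$$
The function $f$ is continuous, and $1\le\|V\|\le4$. At the origin, $\Pi=0$ and $W=1$. Hence $\|f(0)\|=r$ and $L(0)=\{W\ge1\}$. Moreover, $W\le e^R=r$ when $t\le R$, and $W=0$ when $\Pi\ge R$. Therefore

$$\mu\ge1\quad\text{whenever } t\le R\text{ or }\Pi\ge R. \tag{17}$$

*Step 2: Estimates along a ray.* Conditions (2) and (4) are trivial at zeros of $f$. So let $\mu(x)>0$, $0<\tau\le\bar\tau$, $s:=\tau\mu$ and $x':=x+sU$. With $d:=t'-t=s/(\rho\|V\|)$, we have
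$$d\le\bar\tau,\qquad\rho d\le s\le4\rho d,\qquad y'=y+d\beta(t).$$
Thus $(\xi_j,y_j/h^2)$ moves as in Lemma 4.1(iii), with increment $d/h$.

At most one $y_j$ changes, and its term $p_{u_j}$ varies by at most $d/h$. By Lemma 4.1(ii), every other term varies by at most the length of $[t,t']\cap J_j$ divided by $h$. Together with Lemma 4.1(iii), this gives

$$|\Pi'-\Pi|\le24d,\qquad\Pi'\le\Pi\ \text{ if } d\le h,\qquad\Pi'=\Pi\ \text{ if } t\ge R. \tag{18}$$

If $t\ge R$, then $W'=e^dW$. If $t<R$, then $e^{t-\Pi}\le1+W$, and since $1-e^{-R}\ge1/2$,
$$|W'-W|\le(e^d-1)W+2e^de^{t-\Pi}(e^{24d}-1).$$
In both cases,

$$|W'-W|\le200(1+W)d. \tag{19}$$

In particular $1+W'\ge(1+W)/2$. As $\rho=M/(1+W)$, it follows that

$$|\mu'-\mu|=|\rho'-\rho|\le400\rho d\le400\tau\mu\le\mu/2. \tag{20}$$

So $\mu'\ge\mu/2>0$, and $\rho'=M/(1+W')$.

*Step 3: Strong duplomonotonicity.* We verify (5). Suppose first that $W\ge1/2$, and that $d\le h$ or $t\ge R$. By (18), $W'\ge(1+d)W$. Hence
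$$\mu-\mu'=\rho\,\frac{W'-W}{1+W'}\ge\frac{\rho\,dW}{1+2W}\ge\frac{\rho d}4\ge\sigma s,$$
and (5) holds.

In the remaining cases, we claim that $\|V'-V\|\ge1000\sqrt d$.

- If $W<1/2$, then $\chi>1/2$, and
$$\chi\|\gamma(At')-\gamma(At)\|\le\|\chi'\gamma(At')-\chi\gamma(At)\|+2|\chi'-\chi|\le3\|V'-V\|.$$
As $Ad\le1$, inequality (7) gives $\|V'-V\|\ge c_1\sqrt{Ad}/6=1000\sqrt d$.
- If $d>h$ and $t<R$, then $d>h_*\ge b^{-2K}$, because $d\le\bar\tau$ and $h\ge\min\{h_*,\bar\tau\}$. The claim follows from (7) applied to $\gamma_K$.

In both cases $\rho\ge2$, so $\mu'\ge\mu/2\ge\rho/4$. By Lemma 2.3 and (20),
$$\tfrac12\mu'\|U'-U\|^2\ge\frac\rho8\cdot\frac{10^6d}{256}\ge401\rho d\ge\mu'-\mu+\sigma s.$$
This proves (2).

*Step 4: The Hölder condition.* Let $x\in L(0)$. Then $W\ge1$ and $\chi=0$, and (19) gives $\chi'\le400d$. By (20) and the properties of $\beta$, all the components of $V$ other than $\gamma_K(At)$ change by at most an absolute constant times $d$. By (6),
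$$\|\gamma_K(At')-\gamma_K(At)\|\le C_1Ab\min\{\sqrt d,\ d\,h_*^{-1/2}\}\le C_1Ab\,d^\nu h_*^{1/2-\nu}.$$
Also, $d\le d^\nu h_*^{1/2-\nu}$, $\rho d\le s$ and $\rho\le2r$. Thus, for some absolute constants $C_2$ and $C_3$,
$$\|f(x')-f(x)\|\le|\mu'-\mu|+\mu\|V'-V\|\le C_2\rho\,d^\nu h_*^{1/2-\nu}\le C_3r^{1-\nu}h_*^{1/2-\nu}s^\nu.$$
Since $h_*^{1/2-\nu}=\kappa(r)/C_0\le16\,\ell\,r^{\nu-1}/C_0$, the choice $C_0:=16C_3$ gives (4). Assertion (i) therefore holds for every choice of $u_1,\dots,u_n$.

*Step 5: The information available to the algorithm.* Choose the $u_j$ independently and uniformly on the unit circle, and fix the seed of the algorithm. Call a window *visited* once it contains the coordinate $t$ of some evaluated point, including the current one.

Consider a simulated run of $N$ evaluations. Its answers are given by the formula for $f$, except that $p_{u_j}$ is replaced by $1$ whenever $J_j$ is unvisited and $\xi_j(t)\ge6$. By Lemma 4.1(i), and since $\varphi$ vanishes outside $(1,6)$, these answers depend only on the vectors $u_j$ of visited windows.

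Fix $j$ and condition on all $u_i$ with $i\ne j$. The points evaluated while $J_j$ is unvisited do not depend on $u_j$. A fixed $w$ belongs to $S_{u_j}$ with probability at most $\arctan(1/\Lambda)/\pi\le1/\Lambda$. By a union bound, outside an event of probability $nN/\Lambda=\delta$, no point of the simulated run has $y_j/h^2\in S_{u_j}$ for an unvisited window $J_j$.

Outside that event, Lemma 4.1(i) shows that all the simulated answers are the true values of $f$, so the simulated and true runs coincide. At most $N=n/2$ windows are visited. Hence every evaluated point with $t\ge R$ has $\Pi\ge12h\cdot n/2=R$. By (17), $\|f\|\ge1$ at all $N$ points. Averaging over the seed, we find a choice of $u_1,\dots,u_n$ for which (ii) holds. □

Combining the two bounds gives the order of the complexity.

**Corollary 4.3.** *Let $\nu\in(1/2,1]$, $\sigma\bar\tau\le c_0$, $\kappa(\bar r)\ge C_0$ and $0<\varepsilon\le\bar r/3$. Consider the continuous functions, in all dimensions, that satisfy (2), (4) and $\|f(x_0)\|\le\bar r$. The least number of evaluations with which a randomized algorithm finds, for each of them, a point with $\|f(x)\|<\varepsilon$ with probability at least $1/2$ is*

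$$\Big(\frac{\ell^2}{\sigma^2}+\frac1{\sigma\bar\tau}\Big)\log\frac{\bar r}\varepsilon\quad\text{if }\nu=1,$$

$$\Big(\frac{\ell^2}{\sigma^{2\nu}\varepsilon^{2-2\nu}}\Big)^{1/(2\nu-1)}+\frac1{\sigma\bar\tau}\log\frac{\bar r}\varepsilon\quad\text{if }\nu<1,$$

*up to factors depending only on $\nu$. Algorithm 1 with $\lambda_{\max}=\sqrt{\bar\tau/\sigma}$ attains this order deterministically.*

*Proof.* The upper bound is (14) with $\theta=\sigma\bar\tau$. For the lower bound, apply Theorem 4.2 with $\delta=1/4$, once with $r=\bar r$ and once with $r=3\varepsilon$, and take the larger of the two bounds. The second application is allowed because $\kappa(3\varepsilon)\ge\kappa(\bar r)$. □

**Remark 4.4.** (i) For $\nu=1$, Corollary 4.3 concerns exactly the hypotheses of [3, Theorem 3.1], with continuity added. In the stated range of parameters, the complexity given by that theorem is therefore optimal up to an absolute constant.

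(ii) The functions in Theorem 4.2 satisfy (4) along rays starting in $L(x_0)$, but we do not claim that they are globally $\nu$-Hölder. Our lower bound does not cover that smaller class, nor fixed dimension, nor large values of $\sigma\bar\tau$. The constants $c_0$ and $C_0$ have not been optimized.
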